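# Kurdyka–Łojasiewicz exponents and convergence rates for separable nonconvex optimization with one coupling constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

The speed of the ADMM-based SQP method on a semialgebraic problem is governed by a Kurdyka–Łojasiewicz (KL) exponent $1-1/\rho$, and the general bounds for $\rho$ grow exponentially with the dimension. We consider $N$ lower semicontinuous semialgebraic blocks, of bounded dimension and description complexity, that are coupled by one linear constraint. We prove that the Lagrangian has KL exponent $1-1/\rho$ with $\rho=O(N^2)$ at every KKT point. No convexity, smoothness, or nondegeneracy is assumed. At least linear growth in $N$ is unavoidable, even at a unique global minimizer. For $N\ge3$ scalar cubic blocks, the exact worst-case value is $\rho=2N-2$. For coercive problems of this class with Lipschitz gradients, under the usual parameter conditions, the iterates of the method converge at the rate $O(k^{-1/(\rho-2)})$. For several coupling constraints we obtain only a lower bound on $\rho$.

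**Keywords:** Nonconvex optimization; Separable structure; SQP; ADMM; Kurdyka–Łojasiewicz exponent; Convergence rate

## 1 Introduction

Many large optimization problems consist of small units that compete for a common resource. Economic dispatch of power generators is a typical case, and many others are surveyed in [1]. Such problems are natural candidates for splitting methods, even when the costs of the units are nonconvex.

Splitting methods are usually stated for the model

$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b, \tag{1}$$

whose augmented Lagrangian is

$$\mathcal L_\beta(x,y,\lambda)=f(x)+g(y)-\lambda^T(Ax+By-b)+\frac\beta2\|Ax+By-b\|^2 .$$

Our main subject is the case of one resource,

$$\min_z\ F(z):=\sum_{i=1}^N f_i(z_i)\quad\text{s.t.}\quad \sum_{i=1}^N a_i^Tz_i=b\in R. \tag{2}$$

It takes the form (1) when the blocks $z_i$ are collected into two groups $x$ and $y$. Each block is semialgebraic, and its dimension and the number and degrees of the polynomials describing it are bounded by an integer $d$. The number $N$ of blocks is large.

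Liu and Jian [2] proposed to solve (1) by applying one sweep of the alternating direction method of multipliers (ADMM) to each subproblem of sequential quadratic programming (SQP). For smooth semialgebraic data, they derived convergence of the whole sequence from the KL property, but gave no rate. A KL exponent $1-1/\rho$ with $\rho>2$ typically yields the rate $O(k^{-1/(\rho-2)})$ for the iterates; see [3] for the proximal method and [4, 5] for ADMM. These results take the exponent as an input. Estimating it is the main difficulty.

General estimates come from real algebraic geometry. D'Acunto and Kurdyka [6] proved that $\rho=d(3d-3)^{n-1}$ works for a polynomial of degree $d$ in $n$ variables. For $N$ scalar cubic costs in (2), elimination of the constraint gives $3\cdot6^{N-2}$. The effective inequalities for general semialgebraic functions are also exponential in the dimension [7]. Standard examples such as $x_1^2+\sum_{i<n}(x_i-x_{i+1}^2)^2$ show that this is necessary without further structure [8].

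Another line of work computes exponents by calculus rules. Li and Pong [9] showed that an uncoupled separable sum inherits the largest exponent of its terms. Rules for inf-projection, composition, and symmetry appear in [10, 11]. Two special problems with one constraint have also been studied. Jiang and Li [12] determined the exponents of the trust region subproblem, and Park and Pego [13] proved a gradient inequality near curves of critical points when all scalar blocks share one cost function. To our knowledge, no subexponential bound is known for (2), even for scalar cubic costs.

In this paper we prove the following results.

- The Lagrangian of (2) has KL exponent $1-1/(c_dN^2)$ at every KKT point, where $c_d$ depends only on $d$ (Theorem 1). The semialgebraic blocks need only be proper and lower semicontinuous, so they may contain their own constraints. KKT points need not be isolated.
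- For scalar polynomial blocks of degree at most $d$, where $d\ge3$, one can take $\rho=8d^5N^2$. For $N\ge3$ cubic blocks, the optimal value is $2N-2$ (Theorem 2).
- Under the assumptions of [2], these bounds give convergence rates for the ADMM-based SQP method (Theorem 3).
- For odd $N\ge3$, the value $\rho\ge N+1$ can be necessary at a unique global minimizer, and the method is then correspondingly slow (Proposition 1). Every block in this example has exponent $1/2$, so no rule based only on the largest block exponent can apply to (2).

For an odd number $m\ge3$ of constraints, we show that $\rho$ can grow at least like $N^{(m+1)/2}$ (Proposition 2). We do not prove a polynomial upper bound when $m\ge2$.

The proof treats the multiplier as a parameter. The stationary values of each block are algebraic functions of this parameter. A sum of $N$ such functions may have exponential degree, but its order of vanishing is $O(N^2)$ unless the sum is zero. For square roots this was shown by Kayal and Saha [14]. Most of our work lies in passing from exact to approximate stationarity with a loss in the exponents that does not depend on $N$.

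Section 2 collects the tools and recalls the algorithm. Section 3 estimates the exponent. Section 4 gives the rates and the lower bounds, and Sect. 5 concludes.

**Notation.** The norm is Euclidean, and $\partial$ is the limiting subdifferential. We write $z=(x,y)$ and $w=(z,\lambda)$. A KKT point is a point with $0\in\partial\mathcal L_0(w)$. The order $\operatorname{ord}\chi$ of a Puiseux series $\chi$ is its smallest exponent, with $\operatorname{ord}0=\infty$. The order of a vector is the smallest order of its entries.

## 2 Preliminaries and ADMM-based SQP method

We first fix the form of the KL inequality and the measure of the size of a block.

**Definition 1** A function $\Phi$ has *KL exponent* $\theta\in(0,1)$ at $\bar w$ if there are $C,\epsilon>0$ such that

$$|\Phi(w)-\Phi(\bar w)|^\theta\le C\operatorname{dist}(0,\partial\Phi(w))$$

whenever $\|w-\bar w\|<\epsilon$ and $|\Phi(w)-\Phi(\bar w)|<\epsilon$.

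**Definition 2** A set in $R^p$ has *complexity at most $d$* if $p\le d$ and the set is a Boolean combination of sign conditions on at most $d$ real polynomials of degree at most $d$. The complexity of a function is that of its graph over its domain.

The coefficients are unrestricted. We call a set or function *controlled* if its complexity is bounded in terms of $d$ alone, and we use "bounded degree" and "bounded number" in the same sense. We need four standard facts.

- **(F1)** Sets defined from controlled sets and real parameters by first-order formulas of bounded length are controlled. A controlled set has a cylindrical decomposition into a bounded number of controlled cells. A controlled set-valued map has a controlled selection [15].
- **(F2)** A semialgebraic function on $(0,\lambda_0)$ is a convergent Puiseux series for small $\lambda$. If it is controlled, it is a root of a nonzero polynomial $P(\lambda,T)$ of bounded degree. It is then a series in $\lambda^{1/q}$, where $q$ depends only on the complexity bound, and its order is bounded unless it is zero [15].
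- **(F3)** Two points in one connected component of a controlled subset of the unit ball can be joined in that set by a semialgebraic path whose length is bounded in terms of $d$ [16, Chap. 4].
- **(F4)** For each real $\sigma$, the real field with the function $\lambda\mapsto\lambda^\sigma$ is o-minimal, so definable selection and the monotonicity theorem hold. For each definable family of germs at $0^+$ there is a finite set of real numbers $e$ such that every nonzero member is asymptotic to a nonzero multiple of some $\lambda^e$ [17, 18].

Below, "definable" refers to the structures in (F4), which contain all semialgebraic sets. Every bounded definable germ $\chi$ satisfies

$$\lambda\chi'(\lambda)\to0\quad\text{as }\lambda\downarrow0. \tag{3}$$

Indeed, the limit exists in $[-\infty,\infty]$, and a nonzero limit would make $\chi$ unbounded.

Throughout the paper only exponents are claimed to be uniform. Neighborhoods and the constants in $O(\cdot)$ may depend on the data.

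The following chain rule is a form of the projection formula of Bolte et al. [19]. We include their argument because we need it on a closed set.

**Lemma 1** *Let $f$ be proper, lower semicontinuous, and semialgebraic. Let $\Gamma$ be the closure of $\{(z,v,f(z)):v\in\partial f(z)\}$. Along every definable path $(z(t),v(t),\tau(t))$ in $\Gamma$, we have $\tau'=v^Tz'$ for all but finitely many $t$.*

*Proof* Take a semialgebraic Whitney stratification of the closure of the graph of $f$ that is compatible with the graph. Let $v$ be a Fréchet subgradient at $z$. The subgradient inequality, applied in both directions along curves in the stratum through $(z,f(z))$, shows that $(v,-1)$ is orthogonal to that stratum. By Whitney's condition (a), this orthogonality passes to limits, and hence to every point of $\Gamma$. Finally, $(z(t),\tau(t))$ is piecewise a $C^1$ path in a single stratum. $\square$

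We next recall the method of [2] for differentiable $f$ and $g$. Let $\Delta_\phi$ and $\Delta_\psi$ be the Bregman distances of differentiable functions $\phi$ and $\psi$, and put

$$Q_k(x,y):=-(\lambda^k)^T(Ax+By-b)+\frac\beta2\|Ax+By-b\|^2.$$

**Algorithm 1** (ADMM-based SQP [2]) Given $w^k$, choose symmetric matrices $H_k^x,H_k^y$ and compute

$$\begin{aligned}
x^{k+1}&=\arg\min_x\Big\{\nabla f(x^k)^Tx+\tfrac12(x-x^k)^TH_k^x(x-x^k)+Q_k(x,y^k)+\Delta_\phi(x,x^k)\Big\},\\
y^{k+1}&=\arg\min_y\Big\{\nabla g(y^k)^Ty+\tfrac12(y-y^k)^TH_k^y(y-y^k)+Q_k(x^{k+1},y)+\Delta_\psi(y,y^k)\Big\},\\
\lambda^{k+1}&=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b).
\end{aligned}$$

**Assumption 1** We have $BB^T\succeq\sigma_0I$ with $\sigma_0>0$. The gradients of $f,g,\phi,\psi$ are Lipschitz with constants $\ell_f,\ell_g,\ell_\phi,\ell_\psi>0$, and $\phi,\psi$ are strongly convex with moduli $\sigma_\phi,\sigma_\psi$. The penalty $\beta$ is positive, and there are $h,\nu>0$ such that, for all $k$, $\|H_k^x\|,\|H_k^y\|\le h$ and

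$$H_k^x+(\sigma_\phi-\ell_f)I\succeq\nu I,\qquad H_k^y+\Big(\sigma_\psi-\ell_g-\frac{4(\ell_\psi+h)^2+4(\ell_g+\ell_\psi+h)^2}{\beta\sigma_0}\Big)I\succeq\nu I.$$

Define the step lengths and potential values by

$$t_k:=\|z^k-z^{k-1}\|,\qquad \hat{\mathcal L}^k:=\mathcal L_\beta(w^k)+\frac{2(\ell_g+\ell_\psi+h)^2}{\beta\sigma_0}\|y^k-y^{k-1}\|^2.$$

**Lemma 2** ([2, Lemmas 2 and 4, Theorem 2]) *Under Assumption 1 there is $C>0$ such that, for $k\ge1$,*

$$\hat{\mathcal L}^{k+1}\le\hat{\mathcal L}^k-\frac\nu2t_{k+1}^2,\qquad \|\lambda^{k+1}-\lambda^k\|\le C(t_{k+1}+t_k). \tag{4}$$

*If $f$ and $g$ are also coercive and semialgebraic, then $\{w^k\}$ converges to a KKT point.*

The remaining conditions in [2, Assumption 3] hold here, because $g-\|\nabla g\|^2/(2\ell_g)\ge\inf g$ and Assumption 1 forces $\beta\sigma_0>4\ell_g$.

## 3 Exponent analysis

This section does not involve the algorithm. Its general results use only the following assumption.

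**Assumption 2** Each $f_i$ in (2) is proper, lower semicontinuous, and semialgebraic of complexity at most $d$.

Fix a KKT point $(\bar z,\bar\lambda)$. Replace $f_i(z_i)$ by $f_i(\bar z_i+z_i)-f_i(\bar z_i)-\bar\lambda a_i^Tz_i$, which does not increase its complexity. We may therefore assume

$$\bar z=0,\quad\bar\lambda=0,\quad b=0,\quad f_i(0)=0,\quad 0\in\partial f_i(0). \tag{5}$$

Lemmas 3–6 concern one block, whose index we omit. Let $K$ be the intersection of its set $\Gamma$ from Lemma 1 with the closed unit ball. This set is compact and controlled, and it contains $0$. For $\omega=(z,v,\tau)\in K$ and $\lambda\in R$, put

$$u:=a^Tz,\qquad L:=\tau-\lambda u,\qquad r:=v-\lambda a.$$

These are the resource use, the Lagrangian value, and the stationarity residual of the block. By Lemma 1,

$$dL=r^Tdz-u\,d\lambda \tag{6}$$

along definable paths in $K\times R$.

A *curve* is a semialgebraic map $\omega:(0,\lambda_0)\to K$. It need not be controlled. Along a curve, and more generally along a definable map of this form, (3) and (6) give

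$$\lambda L'=\lambda r^Tz'-\lambda u,\qquad \lambda r^Tz'=o(\|r\|). \tag{7}$$

We begin with a uniform version of the usual KL inequality for a fixed multiplier.

**Lemma 3** *There is a rational $c_0\in(0,1)$, depending only on $d$, with the following property. For every $\lambda$, the set $V(\lambda):=\{L(\omega,\lambda):\omega\in K,\ r(\omega,\lambda)=0\}$ is finite, and there is $\epsilon>0$ such that*

$$\operatorname{dist}(L,V(\lambda))\le\|r\|^{1+c_0}\quad\text{for all }\omega\in K\text{ with }\|r\|\le\epsilon. \tag{8}$$

*Proof* By (6), $L$ is constant on each connected component of $\{r=0\}$, so $V(\lambda)$ is finite. If it is empty, compactness makes (8) vacuous for small $\epsilon$.

Otherwise, choose a controlled selection $\omega(\epsilon)$ of maximizers of $\operatorname{dist}(L,V(\lambda))$ over $\{\|r\|\le\epsilon\}$. As $\epsilon\downarrow0$, it tends to a point with $r=0$. By (F2), $z'(\epsilon)=O(\epsilon^{1/q-1})$, where $q$ depends only on $d$. Integration of (6) shows that the maximum is $O(\epsilon^{1+1/q})$. Take $c_0=1/(2q)$. $\square$

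Next we construct finitely many curves that represent the nearly stationary points at all tolerances.

**Lemma 4** *There is a bounded number of controlled curves $\omega_j$ such that, for all small $\lambda>0$ and all $\epsilon\ge0$, every connected component of*

$$K_\epsilon(\lambda):=\{\omega\in K:\|r(\omega,\lambda)\|\le\epsilon\}$$

*contains some $\omega_j(\lambda)$.*

*Proof* Let $Y$ be the controlled set of pairs $(\lambda,\omega)$ such that $\omega$ is a local minimizer of $\|r(\cdot,\lambda)\|$ on $K$. Decompose $Y$ cylindrically, with $\lambda$ as the first coordinate. Choose a controlled section $\omega_j$ of each cell lying over a small interval $(0,\lambda_0)$.

The fiber of a cell over $\lambda$ is connected by semialgebraic paths. Along such a path, $\|r\|$ is continuous and piecewise monotone. It cannot be strictly monotone on an interval of local minimizers. Hence it is constant on the fiber.

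The compact set $K_\epsilon(\lambda)$ has finitely many components. A minimizer of $\|r\|$ on one of them is therefore a local minimizer on $K$. The fiber containing this minimizer lies in the same component, and it contains some $\omega_j(\lambda)$. $\square$

We call the controlled functions

$$\Psi_j(\lambda):=L(\omega_j(\lambda),\lambda)$$

the *value branches* of the block. Lemma 4 with $\epsilon=0$ shows that $V(\lambda)\subseteq\{\Psi_j(\lambda)\}_j$. When the residual is very small compared with the multiplier, one branch approximates both the value and the resource use.

**Lemma 5** *There are $\bar s>1$ and $c_1\in(0,1)$, depending only on $d$, such that every curve with $\operatorname{ord}r\ge s\ge\bar s$ satisfies, for some $j$,*

$$\operatorname{ord}(L-\Psi_j)\ge(1+c_1)s,\qquad \operatorname{ord}(\lambda u+\lambda\Psi_j')\ge s+c_1. \tag{9}$$

*Proof* Let $\epsilon(\lambda)$ be the supremum of the numbers $\epsilon\in(0,1]$ for which (8) holds. This function is positive and controlled, so its order is bounded. Choose $\bar s$ larger than that bound and larger than $1/c_0$. Along the given curve, for small $\lambda$,

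$$|L-\Psi_j|\le\|r\|^{1+c_0}\le\lambda\|r\| \tag{10}$$

for some $j$. By semialgebraicity, one index works for all small $\lambda$.

Let $X$ be the controlled set of pairs $(\lambda,\omega)$ with $|L-\Psi_j|\le\lambda\|r\|$, and put $E:=\lambda u+\lambda\Psi_j'$. Along any curve in $X$, the series $G:=L-\Psi_j$ satisfies $\operatorname{ord}(\lambda G')\ge\operatorname{ord}r+1$. Thus (7) gives

$$E=\lambda r^Tz'-\lambda G'=o(\|r\|). \tag{11}$$

In particular, $E\equiv0$ if $r\equiv0$.

Let $\chi(\lambda)$ be the supremum of $\min\{1,|E|/\|r\|\}$ over the points of $X$ above $\lambda$ with $r\ne0$, and let $\chi(\lambda)=0$ if there are none. Selection and (11) imply $\chi(\lambda)\to0$. Since $\chi$ is controlled, $\chi=O(\lambda^{1/q})$ with $q$ depending only on $d$. The given curve lies in $X$ by (10), so $\operatorname{ord}E\ge s+1/q$. Take $c_1=\min\{c_0,1/q\}$. $\square$

Moderate residuals require another argument. A block may drift very slowly along a set of critical points, and then $L$ contains powers of $\lambda$ with uncontrolled denominators. The next lemma shows that a suitable combination of $L$ and $\lambda u$ cancels these powers near a prescribed exponent. Division by a power of the parameter is used in a related way by Kurdyka, Mostowski, and Parusiński [20].

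**Lemma 6** *For every real $\sigma\ge1$ there is $\eta\in(0,1]$, depending only on $d$ and $\sigma$, with the following property. Along every curve with $\operatorname{ord}r>\sigma-\eta$, the series*

$$M:=\sigma L+\lambda u$$

*has no term whose exponent lies in $(\sigma-\eta,\sigma+\eta)$.*

*Proof* We first compare two points of $K$ at the same multiplier. For $T\ge1$, let $W(T,\lambda)$ be the maximum of $\lambda^{-\sigma}|M-\tilde M|$ over all $\omega,\tilde\omega\in K$ with

$$\|r\|\le T\lambda^\sigma,\qquad\|\tilde r\|\le T\lambda^\sigma,\qquad|L-\tilde L|\le T\lambda^\sigma. \tag{12}$$

Put $W=0$ if there is no such pair. This function is nondecreasing in $T$.

Fix $T$, select maximizing pairs definably, and put $G=L-\tilde L$. The germ $\lambda^{-\sigma}G$ is bounded. Hence (3) and (7) yield

$$M-\tilde M=\sigma G-\lambda G'+o(\lambda^\sigma)=-\lambda^{\sigma+1}(\lambda^{-\sigma}G)'+o(\lambda^\sigma)=o(\lambda^\sigma).$$

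Thus $W(T,\lambda)\to0$ for each fixed $T$, and

$$T(\lambda):=\sup\big(\{1\}\cup\{T\in[1,1/\lambda]:T\,W(T,\lambda)\le1\}\big)\to\infty.$$

Blocks of complexity at most $d$ belong to finitely many semialgebraic families, parametrized by their coefficients and by $a$. The functions $T(\lambda)$ therefore belong to finitely many definable families. By (F4), there is $\eta_1>0$, depending only on $d$ and $\sigma$, such that $T(\lambda)>\lambda^{-\eta_1}$ for small $\lambda$. Consequently,

$$W(\lambda^{-\eta_1},\lambda)\le\lambda^{\eta_1}. \tag{13}$$

Let $q$ be a common denominator, depending only on $d$, for the exponents of the curves $\omega_j$. Set

$$\eta:=\min\big\{1,\ \eta_1,\ \operatorname{dist}\big(\sigma,\tfrac1q\mathbb Z\setminus\{\sigma\}\big)\big\}.$$

Consider a curve with $\operatorname{ord}r>\sigma-\eta$. Apply Lemma 4 with $\epsilon=\|r\|$, and integrate (6) along a path supplied by (F3). We obtain an index $j$ such that, for small $\lambda$,

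$$\|r_j\|\le\|r\|,\qquad|L-\Psi_j|\le C\|r\|,$$

where the subscript $j$ denotes evaluation along $\omega_j$. The pair $(\omega,\omega_j)$ satisfies (12) with $T=\lambda^{-\eta_1}$. By (13),

$$\operatorname{ord}(M-M_j)\ge\sigma+\eta. \tag{14}$$

The order of $r_j$ belongs to $\frac1q\mathbb Z\cup\{\infty\}$ and exceeds $\sigma-\eta$. It is therefore at least $\sigma$, and (7) gives

$$M_j=\sigma\Psi_j-\lambda\Psi_j'+o(\lambda^\sigma).$$

This series has no term in $\lambda^\sigma$. All its exponents belong to $\frac1q\mathbb Z$, so none lies in $(\sigma-\eta,\sigma+\eta)$. By (14), the same holds for $M$. $\square$

The number of blocks enters only through the next lemma. Its proof is the classical Wronskian argument for zero estimates; see [21] for linear differential equations and [14] for sums of square roots.

**Lemma 7** *Let $\psi_1,\dots,\psi_N$ be Puiseux series, each a root of a nonzero polynomial $P_i(\lambda,T)$ of total degree at most $D$. If $\Psi:=\sum_i\psi_i\ne0$, then $\operatorname{ord}\Psi\le8D^4N^2$.*

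*Proof* We may take the $P_i$ irreducible over $\mathbb C$. Let $\mathcal V$ be the complex span of all their roots in the field of Puiseux series, and let $n=\dim\mathcal V\le DN$. Choose a basis $y_1,\dots,y_n$ among these roots. Its Wronskian $\mathcal W=\det(y_j^{(l)})_{0\le l<n,\,1\le j\le n}$ is nonzero.

The Galois group of the splitting field over $\mathbb C(\lambda)$ is finite, preserves $\mathcal V$, and commutes with differentiation. It therefore multiplies $\mathcal W$ by roots of unity, so a power of $\mathcal W$ is rational. Hence the orders $\operatorname{ord}_p\mathcal W$ at the points $p$ of the Riemann sphere are well defined and sum to zero.

A root of $P_i$ is holomorphic at finite points outside the zeros of the resultant of $P_i$ and $\partial_TP_i$. There are at most $2D^2$ such zeros. At every point, including infinity, the root has order at least $-D$, by Cauchy's bound for the roots of a polynomial. Differentiation lowers an order by at most one.

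Thus the entries of each column of the Wronskian have order at least $-(D+n)$ everywhere, and nonnegative order outside at most $2D^2+1$ points. Summing over $p\ne0$, we get

$$\operatorname{ord}_0\mathcal W\le(2D^2+1)\,n(D+n).$$

Replacing a suitable basis element by $\Psi$ multiplies $\mathcal W$ by a nonzero constant. Therefore

$$\operatorname{ord}_0\mathcal W\ge\operatorname{ord}\Psi-n(D+n).$$

It follows that $\operatorname{ord}\Psi\le(2D^2+2)\,n(D+n)\le8D^4N^2$. $\square$

We can now prove the main result.

**Theorem 1** *For every $d$ there is an integer $c_d\ge3$ such that, under Assumption 2, the Lagrangian $\mathcal L_0$ of (2) has KL exponent $1-1/(c_dN^2)$ at every KKT point.*

*Proof* Use the normalization (5). Subscripts now denote blocks. On $K_1\times\dots\times K_N\times R$, put

$$\mathcal L:=\sum_iL_i,\qquad U:=\sum_iu_i,\qquad\mathcal E:=\Big(U^2+\sum_i\|r_i\|^2\Big)^{1/2}.$$

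Suppose that the exponent $1-1/\rho$ fails for an integer $\rho\ge2$. Then there are points $w^k\to0$ and subgradients at these points for which $\mathcal L\to0$ and $k\mathcal E<|\mathcal L|^{1-1/\rho}$. Lower semicontinuity gives $f_i(z_i^k)\to0$ for every $i$, so the corresponding triples $\omega_i^k$ tend to $0$. Apply the curve selection lemma with $1/k$ as an additional variable. It gives a semialgebraic arc tending to $0$ along which $\mathcal L\ne0$ and $\mathcal E=o(|\mathcal L|^{1-1/\rho})$.

It thus suffices to find $c>0$, depending only on $d$, such that

$$\mathcal L=O\big(\mathcal E^{1+c/N^2}\big) \tag{15}$$

along every semialgebraic arc tending to $0$ with $\mathcal L\ne0$.

Suppose first that $\lambda=O(\mathcal E)$. Then $v_i=O(\mathcal E)$. The finite set $V(0)$ of each block contains $0$, and $\tau_i\to0$. Lemma 3 with multiplier zero gives $\tau_i=O(\mathcal E^{1+c_0})$. Since $\lambda U=O(\mathcal E^2)$, we get $\mathcal L=O(\mathcal E^{1+c_0})$.

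Otherwise $\mathcal E=o(|\lambda|)$. After changing the signs of $\lambda$ and all $a_i$ if necessary, we can parametrize the arc by $\lambda>0$. Put $s:=\operatorname{ord}\mathcal E>1$. Summing (7) over the blocks gives $\lambda\mathcal L'=o(\mathcal E)$. Since $\mathcal L\to0$ and $\mathcal L\ne0$,

$$s<\operatorname{ord}\mathcal L<\infty. \tag{16}$$

We distinguish two ranges of $s$.

*The range $s\le\bar s$.* Cover $[1,\bar s]$ by finitely many intervals $(\sigma-\eta/2,\sigma+\eta/2)$, with $\eta$ as in Lemma 6. Let $\eta_0$ be the smallest of their half-lengths. It depends only on $d$.

Choose an interval containing $s$. By Lemma 6, the series

$$\sum_iM_i=\sigma\mathcal L+\lambda U$$

has no exponent in $(\sigma-\eta,\sigma+\eta)$. By (16) and $\operatorname{ord}(\lambda U)\ge s+1$, its order exceeds $s$. Its order is therefore at least $\sigma+\eta\ge s+\eta_0$. Hence

$$\operatorname{ord}\mathcal L\ge s+\eta_0\ge(1+\eta_0/\bar s)\,s.$$

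*The range $s>\bar s$.* Apply Lemma 5 to each block, and let $\Psi$ be the sum of the $N$ selected value branches. Summing (9) and using $\operatorname{ord}(\lambda U)\ge s+1$, we get

$$\operatorname{ord}(\mathcal L-\Psi)\ge(1+c_1)s,\qquad\operatorname{ord}(\lambda\Psi')\ge s+c_1.$$

If $\Psi=0$, the first inequality suffices. Otherwise $\Psi\to0$ implies $\operatorname{ord}\Psi=\operatorname{ord}(\lambda\Psi')$. The value branches are roots of polynomials of degree at most some $D$ depending only on $d$. Lemma 7 yields

$$s+c_1\le\operatorname{ord}\Psi\le8D^4N^2.$$

Consequently,

$$\operatorname{ord}\mathcal L\ge s+c_1\ge\Big(1+\frac{c_1}{8D^4N^2}\Big)s.$$

This proves (15) in all cases. $\square$

The estimate passes to the constrained objective under a mild qualification.

**Corollary 1** *Let Assumption 2 hold, and let $\tilde F$ equal $F$ on the feasible set of (2) and $+\infty$ elsewhere. Let $\bar z\in\operatorname{dom}\tilde F$, and suppose that some $f_i$ with $a_i\ne0$ is Lipschitz near $\bar z_i$. Then $\tilde F$ has KL exponent $1-1/(c_dN^2)$ at $\bar z$.*

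*Proof* Near $\bar z$, horizon subgradients of $F$ have zero $i$th component. The sum rule [22, Corollary 10.9] therefore gives $\partial\tilde F(z)\subseteq\partial F(z)+R\,(a_1,\dots,a_N)$.

If the assertion fails along a sequence $z^k\to\bar z$ with $F(z^k)\to F(\bar z)$, there are multipliers $\lambda^k$ with

$$\operatorname{dist}(0,\partial\mathcal L_0(z^k,\lambda^k))\le\operatorname{dist}(0,\partial\tilde F(z^k))\to0.$$

The $i$th component shows that $\{\lambda^k\}$ is bounded. Each of its cluster points forms a KKT point with $\bar z$. Since $\mathcal L_0=F$ at feasible points, this contradicts Theorem 1. $\square$

For scalar polynomial blocks, the constants can be made explicit.

**Theorem 2** *Suppose that all blocks in (2) are scalar. Near a KKT point, let each $f_i$ be a polynomial of degree at most $d$, where $d\ge3$. Then, at that point:*

(i) *$\mathcal L_0$ has KL exponent $1-1/(8d^5N^2)$.*

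(ii) *If $d=3$ and $N\ge3$, then $\mathcal L_0$ has KL exponent $1-1/(2N-2)$. For every $N\ge3$, there is an instance for which no smaller exponent holds.*

*Proof* Use (5) and the reduction to arcs from Theorem 1. Both claimed values of $\rho$ are at least $d$, so contributions to $\mathcal L$ of size $O(\mathcal E^{d/(d-1)})$ can be discarded. Near zero, $|f_i|\le C|f_i'|^{d/(d-1)}$. This settles the case $\lambda=O(\mathcal E)$ and removes the blocks with $a_i=0$.

We may now parametrize by $\lambda>0$, put $s=\operatorname{ord}\mathcal E>1$, and rescale the remaining variables so that $a_i=1$. Since $f_i'(z_i)=\lambda+r_i>0$, the polynomial $f_i'$ vanishes at zero to a finite order $e_i\le d-1$. Put $e=\max_ie_i$. Let $\xi_i$ be the local inverse of $f_i'$ on the side of zero that contains $z_i$. Then $\operatorname{ord}\xi_i=1/e_i$ and $z_i=\xi_i(\lambda+r_i)$, so

$$\operatorname{ord}(z_i-\xi_i(\lambda))\ge s-1+1/e. \tag{17}$$

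Define

$$\Psi_i:=f_i(\xi_i)-\lambda\xi_i,\qquad\Psi:=\sum_i\Psi_i,\qquad S:=\sum_i\xi_i=-\Psi'.$$

Monotonicity of $f_i'$ between $z_i$ and $\xi_i$ gives

$$|L_i-\Psi_i|\le|r_i|\,|z_i-\xi_i|. \tag{18}$$

The right-hand side has order at least $2s-1+1/e\ge s(1+1/e)$, so it can be discarded. If $S=0$, we are done. Otherwise let $\mu=\operatorname{ord}S$. Then $\operatorname{ord}\Psi=\mu+1$, while (17) and $\operatorname{ord}\sum_iz_i\ge s$ give $s\le\mu+1-1/e$. It follows that $\mathcal L=O(\mathcal E^{\rho/(\rho-1)})$ whenever

$$\rho\ge\max\{d,\ e(\mu+1)\}. \tag{19}$$

(i) Each $\xi_i$ is a root of $f_i'(T)-\lambda$. Lemma 7 gives $\mu\le8(d-1)^4N^2$, so (19) holds with $\rho=8d^5N^2$.

(ii) Write $f_i(z)=\alpha_iz^2/2+\gamma_iz^3/3$. If $\alpha_i=0$, then $\xi_i$ is a nonzero multiple of $\sqrt\lambda$. Otherwise

$$\xi_i'=\alpha_i^{-1}(1+\kappa_i\lambda)^{-1/2},\qquad\kappa_i:=4\gamma_i/\alpha_i^2. \tag{20}$$

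If $e=2$, then $\mu\ge s-1/2>1/2$. The multiples of $\sqrt\lambda$ must therefore cancel in $S$, and at least two blocks have $\alpha_i=0$. Thus $S'$ is a sum of $n$ functions of the form (20), with $n\le N$ if $e=1$ and $n\le N-2$ if $e=2$.

The $l$th Taylor coefficient of $S'$ is a nonzero multiple of $\sum_i\alpha_i^{-1}\kappa_i^l$. After equal values $\kappa_i$ are merged, the Vandermonde determinant shows that these sums cannot all vanish for $0\le l<n$ unless $S'=0$. Hence $\mu\le n$, and (19) holds with $\rho=\max\{N+1,2N-2\}=2N-2$.

For sharpness, take $n=N-2$ blocks with distinct $\kappa_i$ and

$$a_i=1,\qquad\alpha_i=\prod_{l\ne i}(\kappa_i-\kappa_l),\qquad\gamma_i=\kappa_i\alpha_i^2/4. \tag{21}$$

By Lagrange interpolation, $\sum_i\alpha_i^{-1}\kappa_i^l$ is zero for $0\le l<n-1$ and one for $l=n-1$. Thus $S=\sum_{i\le n}\xi_i$ has order $n$. Add two blocks with cost $z^3/3$ and $a_i=1$, and consider the arc

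$$z_i=\xi_i(\lambda)\ \ (i\le n),\qquad z_{N-1}=\sqrt\lambda,\qquad z_N=-\sqrt\lambda-S(\lambda).$$

The only nonzero residual is $r_N=2\sqrt\lambda\,S+S^2$, which has order $n+1/2$. By (18), $\mathcal L$ has order $n+1$. Every valid exponent is therefore at least $(n+1/2)/(n+1)=1-1/(2N-2)$. $\square$

## 4 Convergence analysis

We now return to Algorithm 1. The passage from an exponent to a rate follows the standard approach of [3, 4].

**Theorem 3** *Let (1) have the form (2). Suppose that Assumptions 1 and 2 hold and that $f$ and $g$ are coercive. Then Algorithm 1 converges to a KKT point $w^*$, and*

$$\|w^k-w^*\|=O\big(k^{-1/(\rho-2)}\big),\qquad\hat{\mathcal L}^k-F(z^*)=O\big(k^{-\rho/(\rho-2)}\big)$$

*with $\rho=c_dN^2$. If the blocks are scalar and polynomial near $z^*$, the values of $\rho$ in Theorem 2 may be used. In particular, $N\ge3$ locally cubic blocks give $\|w^k-w^*\|=O(k^{-1/(2N-4)})$.*

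*Proof* Convergence follows from Lemma 2. The numbers $e_k:=\hat{\mathcal L}^k-F(z^*)$ decrease to zero. If one of them is zero, (4) shows that the iterates are eventually constant. Assume that all are positive.

The optimality conditions of the two subproblems and the multiplier update give

$$\|\nabla f(x^k)-A^T\lambda^k\|+\|\nabla g(y^k)-B^T\lambda^k\|=O(t_k).$$

The constraint residual equals $(\lambda^{k-1}-\lambda^k)/\beta$. Hence (4) implies

$$\|\nabla\mathcal L_0(w^k)\|=O(t_k+t_{k-1}),\qquad\hat{\mathcal L}^k-\mathcal L_0(w^k)=O\big((t_k+t_{k-1})^2\big).$$

Theorem 1 or Theorem 2 now gives $e_k=O((t_k+t_{k-1})^{\rho/(\rho-1)})$. Put $\alpha=1-2/\rho$. By (4), there is $c>0$ such that, for large $k$,

$$e_{k-2}-e_k\ge c\,e_k^{1+\alpha}.$$

If $e_{k-2}\le2e_k$, this yields $e_k^{-\alpha}-e_{k-2}^{-\alpha}\ge\alpha c\,2^{-1-\alpha}$. Otherwise the same difference is at least $(2^\alpha-1)e_1^{-\alpha}$. Thus $e_k=O(k^{-1/\alpha})$, which is the second assertion.

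By (4) and the Cauchy–Schwarz inequality,

$$\sum_{j=k+1}^{2k}t_j\le(2ke_k/\nu)^{1/2}=O\big(k^{-1/(\rho-2)}\big).$$

Summation over $k,2k,4k,\dots$ gives the same bound for $\sum_{j>k}t_j$. The second inequality in (4) extends it to the multipliers. $\square$

The next example shows that the rate must deteriorate with $N$, even if only one block is nonconvex.

**Proposition 1** *For every odd $N\ge3$ there is an instance of (2) with scalar blocks whose complexity is bounded by an absolute constant. Its functions $f,g$ are coercive and have Lipschitz gradients, and $0$ is its only KKT point. Moreover:*

(i) *Every KL exponent of $\mathcal L_0$ at $0$ is at least $1-1/(N+1)$.*

(ii) *Fix $\beta,\phi,\psi$ and the constants in Assumption 1. There is $c>0$ such that, for every small $\epsilon>0$, some starting point of norm $O(\epsilon)$ gives*

$$\|w^k\|\ge\epsilon\quad\text{for all }k\le c\,\epsilon^{-(N-1)},$$

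*whatever matrices satisfying Assumption 1 are used.*

*Proof* Put $n=N-1$, and let $\zeta_1,\dots,\zeta_n$ be the roots of $\zeta^n=-1$. Near zero, define

$$p_j(\lambda):=\operatorname{Re}\frac{\lambda^2}{2(1-\zeta_j\lambda)},\qquad P(\lambda):=\sum_{j=1}^np_j(\lambda)=\frac{n\lambda^2}{2(1+\lambda^n)}.$$

Since $n$ is even, we can choose $\delta>0$ such that $p_j''>0$ and $P''<n$ for $0<|\lambda|\le\delta$. Extend each $p_j$ beyond $\pm\delta$ by its second-order Taylor polynomials, and keep $P=\sum_jp_j$.

Let $f_j$ be the convex conjugate of $p_j$. It is strongly convex, has a Lipschitz derivative, and satisfies $f_j'(p_j'(\lambda))=\lambda$. By (F1), its complexity is bounded by an absolute constant. Take

$$f(x)=\sum_{j=1}^nf_j(x_j),\qquad g(y)=-\frac{y^2}{2n}+\max\{|y|-1,0\}^2,$$

with the constraint $\sum_jx_j-y=0$.

Feasibility and stationarity in $x$ hold exactly on the curve $w(\lambda)$ given by $x_j=p_j'(\lambda)$ and $y=P'(\lambda)$. For $\lambda\ne0$, the number $y$ has the sign of $\lambda$, and $|y|<n|\lambda|$. The remaining residual $g'(y)+\lambda$ is therefore nonzero. Thus $0$ is the only KKT point, and by coercivity it gives the unique global minimizer.

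For small $\lambda$, we have

$$g'(y)+\lambda=\lambda-\frac{P'(\lambda)}n\sim\frac{n+2}2\lambda^{n+1},\qquad\mathcal L_0(w(\lambda))\sim\frac n2\lambda^{n+2}. \tag{22}$$

The second relation follows by integrating $(g'(y)+\lambda)P''(\lambda)$. This proves (i).

For (ii), start at $w^0=w(\epsilon)$, so that $y^0\ge3\epsilon/2$ for small $\epsilon$. Both subproblems are $\nu$-strongly convex. Hence $x^1=x^0$ and $\|w^1-w^0\|=O(\epsilon^{n+1})$, uniformly in the admissible matrices. By (22), $\hat{\mathcal L}^1=O(\epsilon^{n+2})$.

Lemma 2 gives $w^k\to0$, so $\hat{\mathcal L}^k\ge0$ for all $k$. By (4),

$$|y^k-y^0|\le t_1+(2k\hat{\mathcal L}^1/\nu)^{1/2}=O\big(\epsilon^{n+1}+\sqrt k\,\epsilon^{1+n/2}\big).$$

This is at most $\epsilon/2$ when $k\le c\,\epsilon^{-n}$ and $c$ is small. $\square$

*Remark 1* The gap between $N$ and $N^2$ is tied to the problem studied in [14]. Let $R_j$ be real polynomials of bounded degree with $R_j(0)>0$, and suppose that a real combination $\sum_jc_j\sqrt{R_j}$ has finite order $\mu$. Use $p_j=\lambda^2/2+c_j\lambda^3\sqrt{R_j}$ near zero in the construction above. The two orders in (22) become $\mu+2$ and $\mu+3$. A subquadratic bound in Theorem 1 would therefore improve the quadratic bound of [14] for these sums.

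Finally, the bound $O(N^2)$ does not extend to every fixed number of constraints.

**Proposition 2** *Let $m=2l+1\ge3$ and $n\ge2$. There is a problem with $m$ linear constraints and at most $m(n+1)$ scalar polynomial blocks of degree at most three such that every KL exponent $1-1/\rho$ of its Lagrangian at the KKT point $0$ has $\rho\ge n^l(n+1)$.*

*Proof* Take $b=0$. The $n$ blocks in (21) have an analytic stationary value $\Psi$ of order $n+1$. If they all receive the constraint column $a\in R^m$, their stationary contribution to the Lagrangian is $\Psi(a^T\lambda)$. Reversing the signs of their costs and of the column gives $-\Psi(a^T\lambda)$. A block with cost $\pm z^2$ contributes $\mp(a^T\lambda)^2/4$, so two such blocks produce the product of two multipliers with either sign.

Write $\lambda=(p_1,\dots,p_{l+1},q_1,\dots,q_l)$. With $mn+2l$ blocks, we can thus obtain the stationary value

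$$\Phi(\lambda)=\sum_{j=1}^l\big[\Psi(p_j+q_j)-\Psi(p_j)-q_jp_{j+1}\big]+\Psi(p_{l+1}).$$

At the corresponding stationary block values, $\mathcal L_0=\Phi$ and $\nabla\mathcal L_0=(0,\nabla\Phi)$.

Put $p_1=t$ and $q_0:=\partial\Phi/\partial p_1$, and set all other partial derivatives equal to zero. This gives

$$p_{j+1}=\Psi'(p_j+q_j),\quad q_{j-1}=\Psi'(p_j+q_j)-\Psi'(p_j)\quad(1\le j\le l),\qquad q_l=\Psi'(p_{l+1}).$$

Since $\operatorname{ord}\Psi'=n\ge2$, the implicit function theorem yields an analytic solution in $t$ through zero.

We have $q_l=O(p_{l+1})$. If $q_j=O(p_{j+1})$, then $q_j=O(|p_j+q_j|^n)$. This implies $q_j=O(|p_j|^n)$ and $q_{j-1}=O(p_j)$. Downward induction therefore gives $q_j=o(p_j)$ for $1\le j\le l$. Consequently,

$$\operatorname{ord}p_j=n^{j-1},\qquad\operatorname{ord}q_l=n^{l+1},\qquad\operatorname{ord}q_{j-1}=\operatorname{ord}q_j+(n-1)n^{j-1}.$$

Thus $q_0$ has order $n^{l+1}+n^l-1$. Along the solution, $\|\nabla\Phi\|=|q_0|$ and $d\Phi/dt=q_0$, which proves the assertion. $\square$

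## 5 Conclusions

For $N$ lower semicontinuous semialgebraic blocks of bounded complexity coupled by one linear constraint, the Lagrangian has KL exponent $1-1/\rho$ with $\rho=O(N^2)$. The worst-case value of $\rho$ grows at least linearly in $N$, and it equals $2N-2$ for $N\ge3$ scalar cubic blocks. On this class, under the assumptions of Liu and Jian, their convergence theorem becomes a rate whose exponent decreases only polynomially with the number of blocks. The exponent bounds concern the problem itself, so they can also be used in other KL-based analyses.

Two questions are left open. The first is whether $N^2$ can be replaced by $N$ for general blocks. The second is whether a polynomial bound holds for every fixed number of constraints. By Proposition 2, its degree would have to grow with that number. Our proof does not cover this case, because the Wronskian estimate uses a single multiplier.
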